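# Closed disordered chains without replicas: complete spectral expansions for Ising and Potts spins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study periodic chains of $Q$-state spins whose transfer matrices are i.i.d. with positive entries. Assuming only that the logarithms of the entries are integrable, we prove that the mean free energy has a complete asymptotic expansion in exponentials of the length. The rates are eigenvalues of compact operators labelled by Young diagrams.

For Ising spins with independent, integrable couplings and fields, we prove at fixed length the closed-chain formula that Lucibello, Morone and Rizzo obtained by replicas, with its double-pole term written as a trace. It holds under a summability condition on the couplings that is sharp at zero field. If the field has a square-integrable density and the length is at least two, no such condition is needed.

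For general $Q$ and disorder with all exponential moments, the series is Euler summable to the exact value, although it can diverge when $Q\ge3$. Finally, for ferromagnetic Ising chains in a non-constant field, we prove that the double pole has strictly positive amplitude if the coupling is constant or the field is symmetric.

## I. Introduction

The free energy of an infinite disordered chain is a Lyapunov exponent, and it can be computed from the stationary law of a single cavity message [1]. Finite chains carry more information. Their free energies and correlations enter the corrections to the Bethe approximation on sparse graphs [2], and they depend on the whole spectrum of the replicated transfer matrix.

Weigt and Monasson [3] split this matrix into sectors under permutations of the replicas, and Weigt [4] treated spins with more than two values. Lucibello, Morone and Rizzo [5] used the sectors to derive the mean free energy of an Ising ring of length $\ell$:

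$$
\mathbb E\log Z_\ell=\ell\gamma+\ell\sum_{\lambda\in D^{(1)}}\Delta_\lambda\lambda^{\ell-1}+\sum_{q\ge1}\hat d_q\sum_{\lambda\in D^{(q)}}\lambda^\ell .\tag{1}
$$

Here $\gamma$ is the Lyapunov exponent, $D^{(q)}$ is the spectrum of the $q$-th sector at zero replicas, $\hat d_1=1$, and $\hat d_q=(-1)^{q+1}\frac{2q-1}{q(q-1)}$ for $q\ge2$.

They rederived their other formulas probabilistically, but left the proof of (1), and the extension to Potts spins, as open problems. Discreteness of the spectra was a numerical observation in [5], and convergence of the series was not examined. Their double pole in the disconnected susceptibility is conditional on the leading $\Delta_\lambda$ being nonzero.

We address these questions for unbounded disorder. Besides proving the formula, we find that it needs two qualifications. At zero replicas the eigenvalues can be complex, and for three or more states the sum over sectors can diverge at every length.

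The closest rigorous work concerns Ruelle's trace formula for holomorphic contractions [6,7]. Following the cycle expansions of Mainieri [8], Pollicott [9] applied it to Lyapunov exponents of finitely many positive matrices; see [10] for Markovian products. That theory uses maps that send a complex domain into one fixed compact subset. For bounded disorder it already gives the trace of each sector, and the cancellation between differential forms used below is also Ruelle's device. For unbounded disorder there is no such compact subset, and the traces can be infinite. For general invertible matrices, Aoun and Sert [11] proved laws of large numbers for the spectral radius, which concern the term $\ell\gamma$.

We borrow the complex cone of Rugh and Dubois [12] and the contraction argument of Earle and Hamilton [13]. Representations of $SL(2,\mathbb R)$, which we use for Ising spins, were applied to generalized Lyapunov exponents in [14].

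Section II states the results and Section III constructs the sectors. Section IV treats closed chains, and Section V the correlations of the ferromagnetic chain.

## II. Definitions and main results

We absorb the temperature into the interactions. Let $M,M_1,M_2,\dots$ be i.i.d. $Q\times Q$ matrices with strictly positive entries, $Q\ge2$, and put

$$
P_\ell=M_\ell\cdots M_1,\qquad Z_\ell=\operatorname{Tr}P_\ell,\qquad \kappa(M)=\max_{a,b}|\log M_{ab}| .
$$

This covers Ising chains, Potts chains and strips of fixed width.

A cavity message is a probability vector. We complexify it and use the domain

$$
\Omega=\Big\{z\in\mathbb C^Q:\ \sum_a z_a=1,\ \operatorname{Re}(z_a\bar z_b)>0\text{ for all }a,b\Big\},
$$

with tangent space $V=\{v:\sum_av_a=0\}$. The normalization and the update rule are

$$
w_M(z)=\sum_a(Mz)_a,\qquad \phi_M(z)=Mz/w_M(z).
$$

We measure $v\in V$ at $z$ by its Carathéodory length $|v|_z$. This is the supremum of $|f'(z)v|$ over holomorphic $f$ with $|f|\le1$ on $\Omega$.

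Let $\mu$ be a partition of $q=|\mu|\geq0$ with at most $Q-1$ rows. Let $S_\mu V^*\subset(V^*)^{\otimes q}$ be the image of a Young symmetrizer of shape $\mu$. The *sector* $\mathcal B_\mu$ is the Banach space of holomorphic $F:\Omega\to S_\mu V^*$ with

$$
\|F\|=\sup\{|F(z)(v_1,\dots,v_q)|:\ z\in\Omega,\ |v_i|_z\le1\}<\infty .
$$

Writing $\phi^*$ for pull-back, we define

$$
T_{n,\mu}F=\mathbb E[w_M^n\,\phi_M^*F],\qquad T_\mu=T_{0,\mu},\qquad \dot T_\mu F=\mathbb E[\log w_M\,\phi_M^*F].
$$

Let $D^\mu(n)$ be the nonzero spectrum of $T_{n,\mu}$, let $D^\mu=D^\mu(0)$, and let $\Pi_{\mu,\lambda}$ be the Riesz projections of $T_\mu$. Eigenvalues are counted with algebraic multiplicity, except in sums containing $\Pi$ or $\Delta_\lambda$, where each is counted once.

The degeneracies are the polynomials $d_\mu(n)$ defined by the Schur function expansion

$$
\Big(1+\sum_{j=1}^{Q-1}r_j\Big)^n\prod_{j=1}^{Q-1}(1-r_j)=\sum_\mu d_\mu(n)\,s_\mu(r).\tag{2}
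$$

For $Q=2$ they are $\binom nq-\binom n{q-1}$, and $d_{(q)}'(0)=\hat d_q$ for $q\geq1$.

We write $x_\ell\simeq\sum_\lambda y_\lambda(\ell)$ if, for every $\varepsilon>0$, there are finitely many terms with $|\lambda|\ge\varepsilon$ and their sum is $x_\ell+O(\varepsilon^\ell)$ as $\ell\to\infty$.

**Theorem 1.** (a) Let $n\in\mathbb C$ satisfy $\mathbb EM_{ab}^{\operatorname{Re}n}<\infty$ for all $a,b$. Then every $T_{n,\mu}$ is compact, $\|T_{n,\mu}\|\to0$ as $|\mu|\to\infty$, and

$$
\mathbb EZ_\ell^n\simeq\sum_\mu d_\mu(n)\sum_{\lambda\in D^\mu(n)}\lambda^\ell .\tag{3}
$$

(b) Suppose $\mathbb E\kappa(M)<\infty$, and let $\gamma$ be the Lyapunov exponent. With $(1^k)$ denoting a column of $k$ boxes,

$$
\mathbb E\log Z_\ell\simeq\ell\gamma+\ell\sum_{k=0}^{Q-1}(-1)^k\sum_{\substack{\lambda\in D^{(1^k)}\\ \lambda\ne1}}\operatorname{tr}\big(\dot T_{(1^k)}T_{(1^k)}^{\ell-1}\Pi_{(1^k),\lambda}\big)+\sum_\mu d_\mu'(0)\sum_{\lambda\in D^\mu}\lambda^\ell .\tag{4}
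$$

At $n=0$ the hypothesis of (a) is empty, so the spectra $D^\mu$ are discrete for every law of the disorder. With lighter tails the expansion becomes an identity.

**Theorem 2.** Suppose $\mathbb Ee^{\alpha\kappa(M)}<\infty$ for all $\alpha>0$, and fix $\ell\ge1$. The sums

$$
X_q(n)=\sum_{|\mu|=q}d_\mu(n)\sum_{\lambda\in D^\mu(n)}\lambda^\ell
$$

converge absolutely and are entire in $n$. Locally uniformly in $n\in\mathbb C$,

$$
\mathbb EZ_\ell^n=\sum_{j\ge0}Q^{-j-1}\sum_{q=0}^j\binom jq(Q-1)^{j-q}X_q(n).\tag{5}
$$

Termwise differentiation at $n=0$ gives $\mathbb E\log Z_\ell$. For each $Q\ge3$ there is a Potts chain satisfying the hypothesis for which $\sum_qX_q'(0)$ diverges at every $\ell$.

For the *Ising chain* we take $M(\sigma,\sigma')=e^{J\sigma\sigma'+h\sigma'}$, and always assume

$$
J,h\text{ independent},\qquad \mathbb E|J|+\mathbb E|h|<\infty .\tag{6}
$$

These moments are necessary. For $\ell\ge3$, averaging the energy with one bond or one spin constrained gives $\log Z_\ell\ge\max(|J_1|,|h_1|)$.

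Put $t=\tanh J$ and $\tau_k=\mathbb Et^k$, and abbreviate $T_q=T_{(q)}$, with $T_0=T_\emptyset$. These operators are the transposes of the integral operators of [5]. In Section III D we define an operator $\mathsf\Delta$ and set $\Delta_\lambda=\operatorname{tr}(\mathsf\Delta\Pi_{(1),\lambda})$. For a simple eigenvalue this is the coefficient in (1).

**Theorem 3.** Assume (6). Then $\mathsf\Delta$ is trace class on the Bergman space of the disc. Suppose in addition that either

- (i) $\sum_k|\tau_k|^\ell\log k<\infty$, or
- (ii) $\ell\ge2$ and $h$ has a square-integrable density.

Then

$$
\mathbb E\log Z_\ell=\ell\gamma+\ell\operatorname{Tr}(\mathsf\Delta T_1^{\ell-1})+\sum_{q\ge1}\hat d_q\sum_{\lambda\in D^{(q)}}\lambda^\ell ,\tag{7}
$$

and the double series converges absolutely. When $h=0$, condition (i) is necessary for this absolute convergence.

If $J$ is symmetric, or if $h$ is symmetric and all $\tau_k\ge0$, then $D^{(q)}\subset\mathbb R$ for all $q\geq1$. In these cases, for $\ell\ge3$, the trace in (7) equals the absolutely convergent series $\sum_\lambda\Delta_\lambda\lambda^{\ell-1}$, so (7) is literally (1). In general the leading eigenvalues of $T_1$ need not be real.

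Since $|t|^k\le\exp(-ke^{-2|J|})$, condition (i) holds whenever $\mathbb Ee^{\alpha|J|}<\infty$ for some $\alpha>2/\ell$. Thus (1) is exact at all $\ell\ge3$ for the Gaussian spin glass in any integrable field, and for the ferromagnet with constant coupling in any symmetric integrable field.

**Theorem 4.** Assume (6), $J\ge0$ and $\mathbb P(J>0)>0$. Then $T_1$ has an algebraically simple eigenvalue $\Lambda>0$, and all other elements of the $D^{(q)}$, $q\ge1$, have smaller modulus. There are $a_\Lambda>0$ and $\Lambda'<\Lambda$ such that

$$
\mathbb E\log Z_\ell=\ell\gamma+\Delta_\Lambda\,\ell\Lambda^{\ell-1}+\Lambda^\ell+O(\Lambda'^\ell),
$$

and, on the open chain with i.i.d. fields at the sites $0,\dots,\ell$,

$$
\mathbb E\langle\sigma_0\sigma_\ell\rangle_c=a_\Lambda\Lambda^\ell+O(\Lambda'^\ell),\qquad
\operatorname{Cov}(\langle\sigma_0\rangle,\langle\sigma_\ell\rangle)=a_\Lambda\Delta_\Lambda\,\ell\Lambda^{\ell-1}+O(\Lambda^\ell).
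$$

If $h$ is not constant, and either $J$ is constant or $h$ is symmetric, then $\Delta_\Lambda>0$.

## III. Spectral decomposition

### A. Complex cavity messages

For $z\in\Omega$, the numbers $\operatorname{Re}(z_a\bar z_b)$ are positive and sum to one. Hence $\operatorname{Re}z_a>0$, and the Euclidean norm satisfies $\|z\|\le1$. The domain is star-shaped about every positive probability vector, so it is connected.

Linear test functions and Cauchy's estimate give

$$
\|v\|\le|v|_z\le\|v\|/\operatorname{dist}(z,\partial\Omega).\tag{8}
$$

Let $K_N$ be the compact subset of $\Omega$ on which all $\operatorname{Re}(z_a\bar z_b)\ge Q^{-2}e^{-4N}$. Closed balls of radius $\delta_N=\frac13Q^{-2}e^{-4N}$ centred in $K_N$ lie in $\Omega$.

**Lemma 1.** On $\Omega$ we have $\operatorname{Re}w_M>0$ and $Q\min M_{ab}\le|w_M|\le Q\max M_{ab}$. If $\kappa(M)\le N$, then $\phi_M(\Omega)\subset K_N$ and

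$$
c(M):=\sup_{z,v}\frac{|\phi_M'(z)v|_{\phi_M(z)}}{|v|_z}\le\frac1{1+\delta_N/2}.
$$

*Proof.* Positivity of $\operatorname{Re}w_M$ follows from $\operatorname{Re}z_a>0$. The quantity $\operatorname{Re}\big((Mz)_a\overline{(Mz)_b}\big)$ is a convex combination of the products $M_{ai}M_{bj}$. Summing over $a,b$ bounds $|w_M|^2$, and dividing by $|w_M|^2$ gives the inclusion.

For fixed $z$, the map $\zeta\mapsto\phi_M(\zeta)+\frac12\delta_N(\phi_M(\zeta)-\phi_M(z))$ sends $\Omega$ into itself. It takes the value $\phi_M(z)$ at $z$, with derivative $(1+\delta_N/2)\phi_M'(z)$. Holomorphic self-maps do not increase Carathéodory lengths, which gives the last bound. ∎

Put $L_MF=w_M^n\phi_M^*F$ and

$$
W(M)=e^{\pi|\operatorname{Im}n|/2}\max_{a,b}(QM_{ab})^{\operatorname{Re}n}.
$$

Then $L_{P_\ell}=L_{M_1}\cdots L_{M_\ell}$ and $\|L_M\|\le W(M)c(M)^{|\mu|}$.

The field $L_MF$ depends only on the values of $F$ on $K_{\kappa(M)}$. By Montel's theorem and (8), $L_M$ is compact and is norm continuous in $M$. If $\mathbb EW<\infty$, the Bochner integral $T_{n,\mu}=\mathbb EL_M$ is therefore compact, and

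$$
\|T_{n,\mu}\|\le\mathbb E[Wc^{|\mu|}]\longrightarrow0\qquad(|\mu|\to\infty).\tag{9}
$$

In particular $\|T_\mu\|<1$ for $\mu\ne\emptyset$. We also have $\|T_\emptyset\|=1$ and $(T_\emptyset f)'=T_{(1)}f'$. So the only eigenvalue of $T_\emptyset$ of modulus one is $1$, and it is algebraically simple, with constant eigenfunction.

Each $\phi_M$ maps the closed real simplex continuously into the open one. Hence the messages have a stationary law $\nu$ on the open simplex. The projection at the eigenvalue $1$ is $f\mapsto\int f\,d\nu$, and

$$
\gamma=\int\mathbb E\log w_M\,d\nu,\qquad \int\mathbb E\log w_{P_\ell}\,d\nu=\ell\gamma .\tag{10}
$$

Let $\rho$ be the Perron root of $P_\ell$ and $\rho r_1,\dots,\rho r_{Q-1}$ its other eigenvalues. At the fixed point $z_*$ of $\phi_{P_\ell}$ we have $w_{P_\ell}(z_*)=\rho$, and the eigenvalues of $\phi_{P_\ell}'(z_*)$ are the $r_j$. With the real number $p=\sum_jr_j$,

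$$
Z_\ell=\rho(1+p),\qquad |r_j|\le\prod_ic(M_i),\qquad |\rho^n|,\ |Z_\ell^n|\le\prod_iW(M_i).\tag{11}
$$

Moreover,

$$
1+p\ge e^{-2N}/Q\quad\text{if some }\kappa(M_i)\le N.\tag{12}
$$

To see this, rotate the product cyclically to the form $M_iP'$, and let $\Sigma$ be the sum of the entries of $P'$. Then $Z_\ell\ge e^{-N}\Sigma$ and $\rho\le Qe^N\Sigma$.

### B. The small $n$ limit

With only a first logarithmic moment, $\mathbb EZ_\ell^n$ may be infinite for every real $n\neq0$. We therefore replace the limit $n\to0$ by an algebraic operation.

Let $\eta^2=0$, with $y^\eta=1+\eta\log y$ and $|a+\eta b|=|a|+|b|$. We allow $n=\eta$, with operators acting on $\mathcal B_\mu\oplus\eta\mathcal B_\mu$. Then

$$
T_{\eta,\mu}=T_\mu+\eta\dot T_\mu,\qquad d_\mu(\eta)=d_\mu(0)+\eta d_\mu'(0).
$$

All bounds above remain true with $W(M)=1+\pi/2+\log Q+\kappa(M)$. Traces are extended linearly in $\eta$ and remain cyclic.

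The operator $T_{\eta,\mu}$ is triangular and has the same spectrum as $T_\mu$. A Riesz projection onto finitely many nonzero eigenvalues has the form $\Pi=\Pi_0+\eta\Pi_1$, with both parts of finite rank.

The equation $\Pi^2=\Pi$ gives $\Pi_1=\Pi_0\Pi_1+\Pi_1\Pi_0$ and hence $\Pi_0\Pi_1\Pi_0=0$. Since $\Pi_0$ commutes with $T_\mu$, we get $\operatorname{tr}(\Pi_1T_\mu^\ell)=0$. Thus

$$
\operatorname{tr}(\Pi T_{\eta,\mu}^\ell)=\operatorname{tr}(\Pi_0T_\mu^\ell)+\eta\,\ell\operatorname{tr}(\dot T_\mu T_\mu^{\ell-1}\Pi_0).\tag{13}
$$

### C. Trace representations

We use two facts from [7, Lemma 2.9 and Eq. (11)]. Let $U$ be a domain with compact closure in $\Omega$.

1. Restriction from the bounded holomorphic functions on a larger domain, containing $\overline U$, to the Bergman space of $U$ is nuclear.
2. If $w$ and $\phi$ are holomorphic near $\overline U$ and $\phi(\overline U)\subset U$, then $f\mapsto w\,f\circ\phi$ is trace class on that Bergman space. Its trace is $w(z_*)/\det(1-\phi'(z_*))$, where $z_*$ is the fixed point of $\phi$.

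Applying the second fact to the diagonal entries of the matrix weight, the trace associated with $L_{P_\ell}$ is

$$
\chi_\mu(P_\ell)=\frac{\rho^n\,s_\mu(r)}{\prod_j(1-r_j)}.
$$

This variable need not be integrable. The next lemma shows that a truncation still detects all eigenvalues above a chosen size.

Call $M$ *good* if $\kappa(M)\le N$. Let $\mathcal G_\ell$ be the event that at least one of $M_1,\dots,M_\ell$ is good, and put $b_N=\mathbb E[W;\kappa>N]$.

**Lemma 2.** Let $n\in\mathbb C$ or $n=\eta$, and suppose $\mathbb EW<\infty$ and $b_N<\varepsilon$. If $\Pi$ is the Riesz projection of $T=T_{n,\mu}$ onto $\{|\lambda|\ge\varepsilon\}$, then

$$
\mathbb E[\chi_\mu(P_\ell);\mathcal G_\ell]=\operatorname{tr}(\Pi T^\ell)+O(\varepsilon^\ell).
$$

*Proof.* Write $T=A+B$ with $A=\mathbb E[L_M;\kappa\le N]$, so that $\|B\|\le b_N$. Choose $U\supset K_N$ as above. Let $\mathcal H$ be the $S_\mu V^*$-valued Bergman space of $U$, and let $R:\mathcal B_\mu\to\mathcal H$ be the restriction, which is nuclear.

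For good $M$ we have $L_M=\tilde L_MR$, with $\tilde L_M:\mathcal H\to\mathcal B_\mu$ uniformly bounded. Likewise $A=\tilde AR$.

Suppose the first good matrix is $M_{j+1}$. The operator

$$
R\,L_{M_{j+2}}\cdots L_{M_\ell}\,L_{M_1}\cdots L_{M_j}\,\tilde L_{M_{j+1}}
$$

on $\mathcal H$ is the weighted pull-back by a cyclic rotation of $P_\ell$, whose map takes values in $K_N$. Its trace is therefore $\chi_\mu(P_\ell)$. Since $Y\mapsto\operatorname{Tr}(RY)$ is bounded for the operator norm, we may average and obtain

$$
\mathbb E[\chi_\mu(P_\ell);\mathcal G_\ell]=\sum_{j=0}^{\ell-1}\operatorname{Tr}(RT^{\ell-1-j}B^j\tilde A).
$$

Choose $\varepsilon_1\in(b_N,\varepsilon)$ such that $\|T^k(1-\Pi)\|=O(\varepsilon_1^k)$. Inserting $\Pi$ after $T^{\ell-1-j}$ changes the sum by $O(\ell\varepsilon_1^\ell)$. By cyclicity for finite-rank operators, the new sum is

$$
\sum_j\operatorname{tr}(\Pi B^jAT^{\ell-1-j})=\operatorname{tr}\big(\Pi(T^\ell-B^\ell)\big)=\operatorname{tr}(\Pi T^\ell)+O(b_N^\ell).\qquad∎
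$$

### D. The degeneracy between the first two Ising sectors

For the Ising chain put $z_\pm=(1\pm x)/2$ and $x=\tanh u$. Then $\Omega$ is the unit disc, and

$$
\phi_M=t\psi_h,\qquad \psi_h(x)=\frac{x+\tanh h}{1+x\tanh h},\qquad w_M=2\cosh J\,(\cosh h+x\sinh h).
$$

The space $\mathcal B_q$ has norm $\sup(1-|x|^2)^q|f(x)|$, and $T_qf=\mathbb E[(\phi_M')^qf\circ\phi_M]$. Also $c(M)=|t|$.

For $f\in\mathcal B_1$, let $\mathsf If$ be the primitive of $f$ with zero $\nu$-mean. Since $\int|u|\,d\nu\le\mathbb E|J|$,

$$
|\mathsf If(x)|\le\|f\|\,(\operatorname{artanh}|x|+\mathbb E|J|).
$$

Define

$$
\mathsf C_Mf=(\log w_M)'\,f\circ\phi_M,\qquad \mathsf C=\mathbb E\,\mathsf C_M,\qquad \mathsf\Delta=\mathsf{CI}.
$$

We have $\|(\log w_M)'\|_{\mathcal B_1}\le2$ and $|\phi_M|\le|t|$. Hence $\mathsf\Delta$ is bounded on $\mathcal B_1$, and $T_0\mathsf I$ maps $\mathcal B_1$ into $\mathcal B_0$.

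Let $\partial$ denote differentiation. The chain rule and the stationarity of $\nu$ give

$$
\partial T_0=T_1\partial,\qquad T_0\mathsf I=\mathsf IT_1,\qquad \partial\dot T_0=\dot T_1\partial+\mathsf C .
$$

So for $\lambda\ne0,1$, the maps $\partial$ and $\mathsf I$ are inverse isomorphisms between the generalized eigenspaces of $T_0$ and $T_1$. Moreover $\partial\Pi_{\emptyset,\lambda}=\Pi_{(1),\lambda}\partial$. This is the pairing found in [3–5], and it gives

$$
\operatorname{tr}(\dot T_0T_0^{\ell-1}\Pi_{\emptyset,\lambda})-\operatorname{tr}(\dot T_1T_1^{\ell-1}\Pi_{(1),\lambda})=\operatorname{tr}(\mathsf\Delta T_1^{\ell-1}\Pi_{(1),\lambda}).\tag{14}
$$

For simple $\lambda$, (14) identifies $\Delta_\lambda$ with the difference of first-order eigenvalue shifts used in [5].

Finally, $\log w_{P_\ell}$ is a sum of one-step terms. Indicating the sector by a superscript, at $n=0$ we have

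$$
\mathsf C_{P_\ell}=\sum_{j=1}^\ell L^{(1)}_{M_1}\cdots L^{(1)}_{M_{j-1}}\mathsf C_{M_j}L^{(0)}_{M_{j+1}}\cdots L^{(0)}_{M_\ell},\qquad
\mathbb E\,\mathsf C_{P_\ell}\mathsf I=\sum_{j=1}^\ell T_1^{j-1}\mathsf\Delta T_1^{\ell-j}.\tag{15}
$$

## IV. Free energy of closed chains

### A. Long chains: proof of Theorem 1

Compactness and the norm bound were proved in (9). Take $n\in\mathbb C$ for part (a) and $n=\eta$ for part (b). Given $\varepsilon>0$, choose $N$ and $q_0$ such that $b_N<\varepsilon$ and $\mathbb E[Wc^{q_0}]<\varepsilon$.

On $\mathcal G_\ell$, Lemma 1, (11) and (12) keep $1-|r_j|$ and $1+p$ away from zero, uniformly in $\ell$. Apply Taylor's formula on $[0,1]$ to

$$
\theta\mapsto(1+\theta p)^n\prod_j(1-\theta r_j).
$$

Its derivative of order $q_0$ is $O(\max_j|r_j|^{q_0})$, and its Taylor coefficients are given by (2). Multiplying by $\rho^n/\prod_j(1-r_j)$, we find that on $\mathcal G_\ell$

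$$
\Big|Z_\ell^n-\sum_{|\mu|<q_0}d_\mu(n)\chi_\mu(P_\ell)\Big|\le C\prod_{i=1}^\ell W(M_i)c(M_i)^{q_0},
$$

with $C$ independent of $\ell$. The right side has mean $O(\varepsilon^\ell)$. The complement of $\mathcal G_\ell$ contributes at most $b_N^\ell$ to $\mathbb E|Z_\ell^n|$.

We now apply Lemma 2 to the finitely many sectors with $|\mu|<q_0$. By (9), the remaining sectors have no eigenvalue of modulus at least $\varepsilon$. For complex $n$ this proves (3).

For $n=\eta$, take the coefficient of $\eta$ and use (13). Setting $n=0$ in (2) gives $d_{(1^k)}(0)=(-1)^k$, and $d_\mu(0)=0$ for all other shapes. By (10), the eigenvalue $1$ contributes $\ell\gamma$. This proves (4). ∎

### B. Fixed length: proof of Theorem 2

Let $a_k(Y)$ be the distance in operator norm from $Y$ to the operators of rank less than $k$. We use König's trace theorem [15]. On a complex Banach space, the operators with $\sum_k a_k(Y)<\infty$ form a linear space. On that space $\sum_k|\lambda_k(Y)|\le C\sum_ka_k(Y)$, and the sum of the eigenvalues is a linear functional.

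We first show that

$$
\sum_{\lambda\in D^\mu(n)}\lambda^\ell=\mathbb E\chi_\mu(P_\ell),\tag{16}
$$

with absolute convergence. Replacing $M$ by $P_\ell$ preserves the hypothesis, so we may take $\ell=1$.

Write $T=A_N+B_N$ as in Lemma 2. The operator $A_N$ has the same nonzero eigenvalues as $R\tilde A$. By Lidskii's theorem their sum is $\mathbb E[\chi_\mu;\kappa\le N]$. This tends to $\mathbb E\chi_\mu$, since Lemma 1 gives $|\chi_\mu|\le Ce^{C\kappa}$. It therefore suffices to prove

$$
a_k(B_N)\le\min(b_N,Ck^{-2})
$$

uniformly in $N$, including the case $B_{-1}=T$. The first bound is clear.

For an integer $m\geq1$, cover $K_m$ by $e^{O(m)}$ balls of radius $\delta_m/2$ centred in $K_m$. Let $\mathcal Y\subset\mathcal B_\mu$ consist of the fields that vanish to order $\lceil e^m\rceil$ at every centre. Its codimension is at most $e^{C_1m}$.

Apply (8) and Schwarz's lemma on the concentric balls of radius $3\delta_m/4$. For $F\in\mathcal Y$ this gives

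$$
\|B_NF\|\le\Big((4/\delta_m)^{|\mu|}(2/3)^{e^m}\,\mathbb EW+b_m\Big)\|F\|=O(e^{-\alpha m})\|F\|
$$

for every $\alpha$, uniformly in $N$. By Auerbach's lemma there is a projection onto $\mathcal Y$ of norm at most $e^{C_1m}+2$. Hence $a_k(B_N)=O(e^{(C_1-\alpha)m})$ for $k>e^{C_1m}$. Taking $\alpha=3C_1$ proves the required bound, and with it (16). In particular each $X_q$ is entire.

Now consider

$$
\Psi(\theta)=\mathbb E\Big[\rho^n(1+\theta p)^n\prod_j\frac{1-\theta r_j}{1-r_j}\Big].
$$

By (2) and (16), its Taylor series at $0$ is $\sum_qX_q(n)\theta^q$. Also $\Psi(1)=\mathbb EZ_\ell^n$.

The map $\theta(\zeta)=\zeta/(Q-(Q-1)\zeta)$ sends the closed unit disc onto the disc with diameter $[-1/(2Q-1),1]$. Since $-1<p<Q-1$, on that disc

$$
\operatorname{Re}(1+\theta p)\ge\min(\tfrac12,1+p).
$$

By Lemma 1, (11) and (12), the variables $\rho^{\pm1}$, $(1+p)^{-1}$ and $|1-r_j|^{-1}$ have all moments. Consequently

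$$
\frac{\Psi(\theta(\zeta))}{Q-(Q-1)\zeta}
$$

is holomorphic in the unit disc and $C^2$ up to the boundary, locally uniformly in $n$. Its Taylor coefficients are the terms of (5), and they are $O(j^{-2})$. Setting $\zeta=1$ proves (5), and locally uniform convergence justifies differentiation.

For the last assertion, take $M_{ab}=e^{J\delta_{ab}}$, where $J$ is the absolute value of a standard Gaussian. All the $r_j$ equal

$$
r=\prod_{i=1}^\ell\frac{e^{J_i}-1}{e^{J_i}+Q-1},
$$

which has essential supremum $1$. For $q\ge Q$,

$$
X_q'(0)=c_q\,\mathbb E[r^q(1-r)^{1-Q}],
$$

where $c_q$ is the coefficient of $\theta^q$ in $(1-\theta)^{Q-1}\log(1+(Q-1)\theta)$. Hence $\limsup_q|X_q'(0)|^{1/q}=Q-1>1$. ∎

### C. The Ising ring: proof of the identity in Theorem 3

We use the inequalities of Weyl, Horn and Hölder for the Schatten norms $\|\cdot\|_{S_\ell}$, and Lidskii's theorem [16].

For $q\ge1$, let $\mathcal H_q\subset\mathcal B_q$ be the Hilbert space of holomorphic functions with

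$$
\|f\|^2=\frac1\pi\int_{|x|<1}|f|^2(1-|x|^2)^{2q-2}\,dA<\infty .
$$

The monomials form an orthogonal basis. The operators $U_q(h)f=(\psi_h')^qf\circ\psi_h$ form a unitary group, and we set $\Theta_q(t)x^k=t^{q+k}x^k$. Independence of $J$ and $h$ gives

$$
T_q=\Phi_q\Gamma_q,\qquad \Phi_q=\mathbb EU_q(h),\qquad \Gamma_q=\mathbb E\Theta_q(t)=\operatorname{diag}(\tau_q,\tau_{q+1},\dots).\tag{17}
$$

The generalized eigenspaces for $\lambda\ne0$ are the same on $\mathcal H_q$ and on $\mathcal B_q$. Indeed, split $T_q=A+B$ according to whether $|J|\le N$. Then $A$ maps $\mathcal B_q$ into $\mathcal H_q$, and for large $N$ we have $\|B\|<|\lambda|$ on both spaces. If $f\in\mathcal B_q$ and $(T_q-\lambda)f\in\mathcal H_q$, then $(\lambda-B)f\in\mathcal H_q$, so $f\in\mathcal H_q$. Induction along Jordan chains completes the argument.

We treat the two parts of $\log Z_\ell=\log\rho+\log(1+r)$ separately.

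*The Perron root.* Let $\mathcal H_0$ be the Dirichlet space, with squared norm $|f(0)|^2+\|f'\|_{\mathcal H_1}^2$. For $|x|\le|t|$, the Cauchy–Schwarz inequality gives $|f(x)|\le\sqrt{1+2|J|}\,\|f\|$. Thus $\mathsf I:\mathcal H_1\to\mathcal H_0$ is bounded, and $L_M^{(0)}$ has norm at most $\sqrt{2+2|J|}$ on $\mathcal H_0$.

Direct differentiation gives $(\log w_M)'=\int_0^h\psi_s'\,ds$, and therefore

$$
\mathsf C_Mf=\int_0^hU_1(s)\big[f(t\psi_{h-s})\big]\,ds .
$$

Let $\mathcal V$ be the operator on $\mathcal H_1$ that takes the primitive vanishing at zero. Its singular values are $(k(k+1))^{-1/2}$, $k\ge1$, and

$$
f(t\psi_s)=f(t\psi_s(0))+\mathcal VU_1(s)\Theta_1(t)f' .
$$

By Horn's inequality, this map from $\mathcal H_0$ to $\mathcal H_1$ has trace norm at most

$$
\sqrt{1+2|J|}+\sum_{k\ge1}\frac{|t|^k}k\le1+3|J| .
$$

Hence $\|\mathsf C_M\|_{S_1}\le|h|(1+3|J|)$, which is integrable by (6). So $\mathsf\Delta$ is trace class, and the average in (15) converges in trace norm.

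Write $P=P_\ell$, and let $\mathsf I_a$ take the primitive vanishing at $a\in(-1,1)$. Summing diagonal entries in the monomial basis gives

$$
\operatorname{Tr}(\mathsf C_P\mathsf I_a)=\oint_{|x|=1}\frac{dx}{2\pi i}\,(\log w_P)'(x)\log\frac{1-a/x}{1-\phi_P(x)/x}=\log\rho-\log w_P(a).
$$

For the last equality, integrate by parts and use the fact that $x-\phi_P(x)$ has exactly one zero in the disc. Since $\mathsf I=\int\mathsf I_a\,\nu(da)$, equations (10) and (15) give, for every $\ell\geq1$,

$$
\mathbb E\log\rho=\ell\gamma+\ell\operatorname{Tr}(\mathsf\Delta T_1^{\ell-1}).\tag{18}
$$

*The ratio of eigenvalues.* We claim that

$$
\sum_{q\ge1}q^{-1}\|T_q\|_{S_\ell}^\ell<\infty\tag{19}
$$

implies $\mathbb E\log(1+r)=\sum_q\hat d_q\sum_{\lambda\in D^{(q)}}\lambda^\ell$, with absolute convergence.

Replace every $t_i$ by $\theta t_i$, where $0<\theta<1$, and call the resulting ratio $r_\theta$. Then $|r_\theta|\le\theta|t_1|$. The operators $L_P$ now have trace norm at most $\theta^q/(1-\theta)$, and

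$$
\operatorname{Tr}L_P=\oint\frac{dx}{2\pi i}\frac{\phi_P'(x)^q}{x-\phi_P(x)}=\frac{r_\theta^q}{1-r_\theta}.\tag{20}
$$

Since $\sum_q\hat d_qr^q=(1-r)\log(1+r)$, we obtain

$$
\mathbb E\log(1+r_\theta)=\sum_q\hat d_q\operatorname{Tr}\big(T_q\Theta_q(\theta)\big)^\ell .
$$

Now let $\theta\uparrow1$. The integrand on the left is dominated by $-\log(1-|t_1|)\le2|J_1|$. On the right, $T_q\Theta_q(\theta)\to T_q$ in $S_\ell$, the traces are bounded by $\|T_q\|_{S_\ell}^\ell$, and $|\hat d_q|\le3/q$. Dominated convergence and the theorems of Weyl and Lidskii prove the claim. Together with (18), it reduces (7) to (19).

*Condition (i).* By (17), $\|T_q\|_{S_\ell}^\ell\le\sum_{k\ge q}|\tau_k|^\ell$, and (19) follows. If $h=0$, the eigenvalues of $T_q$ are exactly the $\tau_k$ with $k\ge q$. Since $|\hat d_q|\ge1/q$, absolute convergence then forces (i).

*Condition (ii).* Since $\|T_q\|\le1$, it is enough to prove (19) for $\ell=2$. Put $|t_1t_2|=e^{-2a}$ and $y=h_1-h_2$. The variable $y$ has a bounded density, and $\Phi_q^*\Phi_q=\mathbb EU_q(y)$ is a positive operator. Using $\tau_k^2\le\mathbb E|t_1t_2|^k$ and (20), we get

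$$
\|T_q\|_{S_2}^2=\operatorname{Tr}(\Phi_q^*\Phi_q\Gamma_q^2)\le\mathbb E\frac{\tilde r^{\,q}}{1-\tilde r},
$$

where $\tilde r$ is the derivative of $e^{-2a}\psi_y$ at its fixed point in the disc.

The trace and determinant of this Möbius map give $\tilde r=e^{-2b}$ with $\cosh b=\cosh a\cosh y$. In particular $b\ge\max(a,|y|)$. Summing over $q$ and integrating over $y$,

$$
\sum_qq^{-1}\|T_q\|_{S_2}^2\le\mathbb E\frac{-\log(1-e^{-2b})}{1-e^{-2b}}\le C\,\mathbb E\big[1+\log_+^2(1/a)\big].
$$

For each $i=1,2$ we have $a\ge\frac12e^{-2|J_i|}$. Therefore

$$
\log_+^2(1/a)\le(1+2|J_1|)(1+2|J_2|),
$$

which is integrable. This proves (19), and hence (7). ∎

### D. Real and complex spectra: end of the proof of Theorem 3

Under either symmetry hypothesis, $\Gamma_q\ge0$. Put $X=\Phi_q\Gamma_q^{1/2}$ and $Y=\Gamma_q^{1/2}$, so that $T_q=XY$. The compact operator $H=YX$ is self-adjoint:

- If $h$ is symmetric, this is because $\Phi_q^*=\Phi_q$.
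- If $J$ is symmetric, it follows from $\Theta_q(-1)Y=Y$ and $\Theta_q(-1)\Phi_q\Theta_q(-1)=\Phi_q^*$.

Hence $D^{(q)}$ is real. The Riesz projections of $T_q$ are $\lambda^{-1}XE_\lambda Y$, where $E_\lambda$ are the orthogonal eigenprojections of $H$. For $q=1$ and $\ell\ge3$,

$$
\operatorname{Tr}(\mathsf\Delta T_1^{\ell-1})=\operatorname{Tr}(Y\mathsf\Delta XH^{\ell-2})=\sum_\lambda\lambda^{\ell-2}\operatorname{Tr}(Y\mathsf\Delta XE_\lambda)=\sum_\lambda\Delta_\lambda\lambda^{\ell-1}.
$$

The series converges absolutely because $Y\mathsf\Delta X$ is trace class.

To obtain complex eigenvalues, take the uniform field $\tanh h=\frac12$, and let $t=\pm\delta$ with probabilities $(1\pm\delta)/2$. Then $\tau_1=\tau_2=\delta^2$ and $|\tau_k|\le\delta^4$ for $k\ge3$.

As $\delta\to0$, the operator $\delta^{-2}T_1$ converges in norm to $U_1(h)E$, where $E$ is the orthogonal projection onto $\operatorname{span}\{1,x\}$. The nonzero eigenvalues of this limit are those of

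$$
\frac34\begin{pmatrix}1&1/2\\-1&1/4\end{pmatrix},\qquad\text{namely}\qquad\frac3{32}\big(5\pm i\sqrt{23}\big).
$$

For small $\delta$, the two leading eigenvalues of $T_1$ are therefore not real. ∎

So the reality of the spectrum, noted in [5] for positive integer $n$, does not in general persist at $n=0$.

## V. Correlation functions

This section proves Theorem 4. We use the coordinate $u$ and write elements of $\mathcal B_q$ as $f(u)\,du^q$. On the real line $|f(u)|\le\|f\|$, and both $du$ and $\tanh u\,du$ belong to $\mathcal B_1$. The update rule is

$$
\phi(u)=\hat u(u+h),\qquad \hat u(v)=\operatorname{artanh}(t\tanh v),\qquad 0\le\phi'\le t<1.
$$

### A. The leading eigenvalue

For a positive $2\times2$ matrix $P$,

$$
\phi_P'(u)=\frac{\det P}{(P_{++}e^u+P_{+-}e^{-u})(P_{-+}e^u+P_{--}e^{-u})}.
$$

Hence $f_\ell=T_1^\ell1$ satisfies

$$
0\le f_\ell(u)\le e^{2|u-v|}f_\ell(v)\qquad(u,v\in\mathbb R).\tag{21}
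$$

It follows that $f_{\ell+1}(0)\ge\mathbb E[\phi'(0)e^{-2|\phi(0)|}]f_\ell(0)$. So the spectral radius $\Lambda$ of $T_1$ is positive.

An eigenfunction $f$ whose eigenvalue has modulus $\Lambda$ satisfies $\Lambda^\ell|f(u)|\le\|f\|f_\ell(u)$. Therefore $(\zeta-T_1)^{-1}1$ is unbounded as $\zeta\downarrow\Lambda$, and it has a pole at $\Lambda$. Its leading Laurent coefficient $s$ is a nonzero eigenfunction that inherits (21). Thus $s>0$ on $\mathbb R$.

Split $T_1=A+B$ according to whether $J\le N$, with $\mathbb P(J>N)<\Lambda$. On bounded functions of real $u$, the operator $\mathcal K=(\Lambda-B)^{-1}A$ is positive. It fixes $s$ and uses only values on $[-N,N]$.

Suppose $T_qf=\lambda f$, with $f\ne0$, $q\ge1$ and $|\lambda|\ge\Lambda$. Then $\Lambda|f|\le T_1|f|$, so $|f|\le\mathcal K|f|$. Consequently $|f|/s$ attains its maximum at some $u_0\in[-N,N]$. Normalize $f(u_0)=s(u_0)$. Then

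$$
\Lambda^\ell s(u_0)\le\big|\mathbb E[\phi_{P_\ell}'(u_0)^qf(\phi_{P_\ell}(u_0))]\big|\le\mathbb E[\phi_{P_\ell}'(u_0)s(\phi_{P_\ell}(u_0))]=\Lambda^\ell s(u_0),
$$

so equality holds throughout. This is impossible for $q\ge2$, because $\phi'<1$.

For $q=1$, equality forces $(f/s)(\phi_{P_\ell}(u_0))=(\lambda/\Lambda)^\ell$ almost surely on the event that all the couplings are positive. By continuity this also holds for $P_\ell=M^\ell$, where $M$ is a fixed matrix in the support with $J>0$.

The points $\phi_M^\ell(u_0)$ converge to the fixed point $u_*$ of $\phi_M$. Hence $\lambda=\Lambda$ and $f(u_*)\ne0$. Since no nonzero eigenfunction vanishes at $u_*$, the eigenspace is one-dimensional.

If there were a Jordan block, some $f$, real on $\mathbb R$, would satisfy $T_1f=\Lambda f+s$. Then $f\le\mathcal Kf\le Cs$, and so $T_1^\ell f\le C\Lambda^\ell s$. This contradicts $T_1^\ell f=\Lambda^\ell f+\ell\Lambda^{\ell-1}s$.

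We conclude that, for some $\Lambda'<\Lambda$,

$$
T_1^\ell f=\Lambda^\ell g(f)\,s+O(\Lambda'^\ell\|f\|),\tag{22}
$$

where $g$ is a positive functional with $gT_1=\Lambda g$ and $g(s)=1$. Furthermore,

$$
f>0\text{ on }\mathbb R\quad\Longrightarrow\quad g(f)>0.\tag{23}
$$

Indeed, $T_1f\ge cAs$ for some $c>0$, and $g(As)=\Lambda-g(Bs)>0$ when $N$ is large.

The expansion of $\mathbb E\log Z_\ell$ in Theorem 4 now follows from (4) and (14), after increasing $\Lambda'$ if necessary.

### B. Connected and disconnected correlations

Add a field $u$ at site $0$ of the open chain. Let $h'$ be the field at site $\ell$, and write $P=P_\ell$. The partition function is

$$
2\cosh u\;w_P(u)\,\frac{\cosh(\phi_P(u)+h')}{\cosh\phi_P(u)} .
$$

Differentiating at $u=0$ gives

$$
\langle\sigma_\ell\rangle=\tanh(\phi_P(0)+h'),\qquad
\langle\sigma_0\rangle=(\log w_P)'(0)+\phi_P'(0)\big[\langle\sigma_\ell\rangle-\tanh\phi_P(0)\big].
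$$

Set $F(u)=\mathbb E\tanh(u+h)$ and $\bar F=\int F\,d\nu$, so that $F-\bar F=\mathsf IF'$. The averaged connected correlation is $(T_1^\ell F')(0)$. By (22) and (23) it has the stated form, with $a_\Lambda=g(F')s(0)>0$.

Next, $\mathbb E\langle\sigma_\ell\rangle-\bar F=(\mathsf IT_1^\ell F')(0)=O(\Lambda^\ell)$. The second term of $\langle\sigma_0\rangle$ contributes at most $4f_\ell(0)=O(\Lambda^\ell)$ to $\mathbb E[\langle\sigma_0\rangle(\langle\sigma_\ell\rangle-\bar F)]$. By (15) and (22),

$$
\operatorname{Cov}(\langle\sigma_0\rangle,\langle\sigma_\ell\rangle)=\sum_{j=1}^\ell(T_1^{j-1}\mathsf\Delta T_1^{\ell-j}F')(0)+O(\Lambda^\ell)=a_\Lambda\Delta_\Lambda\,\ell\Lambda^{\ell-1}+O(\Lambda^\ell),
$$

since $\Delta_\Lambda=g(\mathsf\Delta s)$.

### C. Positivity of the double pole

The function $S=\mathsf Is$ belongs to $\mathcal B_0$, is strictly increasing on $\mathbb R$, and satisfies $T_0S=\Lambda S$. For any $b\in\mathcal B_1$, the functional $g$ annihilates $T_1(bS)-\Lambda bS$. Adding this expression to $\mathsf CS$ gives

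$$
\Delta_\Lambda=g\big(\mathbb E[\xi\,S(\phi)]\big),\qquad
\xi=\tanh(u+h)-\tanh u+\phi'(u)b(\phi(u))-b(u).
$$

By (23), it suffices to choose $b$ so that $\mathbb E[\xi\,S(\phi)]>0$ for every real $u$.

*Symmetric fields.* By uniqueness, $s$ is even and $\nu$ is symmetric, so $S$ is odd. Take $b=-\tanh$. Then

$$
\xi=(1-t\phi'(u))\tanh(u+h).
$$

The product $\xi S(\phi(u))$ is nonnegative, and it is positive when $J>0$ and $h\ne-u$. This event has positive probability because $h$ is not constant.

*Constant coupling.* Let $y$ be the sum of an independent copy of $h$ and an independent message with law $\nu$. Put $\bar m(u)=\mathbb E\tanh(u+y)$ and take $b=\bar m-\tanh$.

The expression $\cosh v\,\cosh(y+\hat u(v))/\cosh\hat u(v)$ is symmetric in $v$ and $y$. Its logarithmic derivative in $v$ gives

$$
\tanh v+\hat u'(v)\big[\tanh(y+\hat u(v))-\tanh\hat u(v)\big]=\tanh(v+\hat u(y)).
$$

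Set $v=u+h$ and average over $y$. Since $\hat u(y)$ has law $\nu$,

$$
\xi=\int\tanh(u+h+u')\,\nu(du')-\bar m(u).
$$

This is a centred, strictly increasing function of $h$. The factor $S(\hat u(u+h))$ is also strictly increasing in $h$. Since $h$ is not constant, their covariance is strictly positive. This completes the proof of Theorem 4. ∎

## VI. Conclusions

The sectors of the replicated transfer matrix can be realized as compact operators on holomorphic tensor fields of the cavity message. They determine the mean free energy of a closed chain to all exponential orders, for any finite number of spin states and under a first logarithmic moment.

At fixed length, the Ising formula holds in the form (7) under either hypothesis of Theorem 3. For Potts spins with all exponential moments it holds after Euler summation, which cannot in general be omitted.

Three questions remain open here. We have expanded the trace in (7) into a convergent eigenvalue series only in the two symmetric cases of Theorem 3. We have not determined the sign of $\Delta_\Lambda$ when the ferromagnetic couplings are random and the field is asymmetric. Finally, we have not treated chains embedded in a phase with broken replica symmetry, the other extension proposed in [5].
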